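\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\Gr}{\mathsf G}
\renewcommand{\Cap}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimal Regularization Exponents for the Weak Capacity\\
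of the Hypoelliptic Third-Order Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Li, Wang and Zhu (2026, \textit{arXiv:2607.19752}) obtain the weak capacity
of the third-order Langevin diffusion between phase-space balls by adding noise
of variance $\delta$ and letting $\delta\downarrow0$. We determine the
worst-case exponent of this convergence, for smooth potentials in bounded
domains at fixed temperature. For their balls, the error is at most
$\delta^{3/4}$, up to logarithms. This order is attained in dimensions $d=1,2$
when the well is harmonic with curvature equal to the parameter $L$ of the
dynamics. For arbitrary Lipschitz sets, the error is at most $\delta^{5/8}$, up
to logarithms. In every dimension, an explicit deformation of a ball with $C^2$
boundary has error at least $c\,\delta^{5/8}\log^{-1/4}(1/\delta)$. The proofs
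relate the derivative of the capacity in $\delta$ to paths that graze the
boundary twice.
\end{abstract}

\noindent\textbf{Keywords:} weak capacity; third-order Langevin diffusion;
elliptic regularization; lower bounds; characteristic boundary points.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 60J45;
Secondary 35B25, 35H10, 60J60.

\section{Introduction}

Langevin samplers draw from a density proportional to $e^{-U(\theta)/\eps}$ on
$\R^d$ by simulating a diffusion. The \textit{third-order Langevin diffusion}
\cite{Mou} attaches two auxiliary variables $p,r$ to $\theta$ and injects noise
only into $r$. It is the case $\delta=0$ of the family $Z_t=(\theta_t,p_t,r_t)$,
\begin{equation}\label{eq:sde}
\begin{cases}
d\theta_t=\big(p_t-\delta\nabla U(\theta_t)\big)dt+\sqrt{2\eps\delta}\,d\beta^\theta_t,\\
dp_t=\big(-L^{-1}\nabla U(\theta_t)+\gamma r_t-\delta Lp_t\big)dt+\sqrt{2\eps\delta}\,d\beta^p_t,\\
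dr_t=-\gamma(p_t+r_t)\,dt+\sigma\,d\beta^r_t,\qquad \sigma=\sqrt{2\gamma\eps/L}.
\end{cases}
\end{equation}
Here $\eps,\gamma,L>0$ are fixed and $\beta=(\beta^\theta,\beta^p,\beta^r)$ is a
standard Brownian motion in $\R^{3d}$. Put $H=U+\frac L2(|p|^2+|r|^2)$ and let
$\pi$ be the probability measure proportional to $e^{-H/\eps}dz$. The generator
is
\begin{equation}\label{eq:gen}
\calL_\delta f=\eps e^{H/\eps}\nabla\cdot\big(e^{-H/\eps}(\mathsf D_\delta+\mathsf Q)\nabla f\big),
\qquad \mathsf D_\delta=\operatorname{diag}\big(\delta I_d,\delta I_d,\tfrac\gamma LI_d\big),
\end{equation}
with $\mathsf Q$ a constant antisymmetric matrix. The adjoint process in
$L^2(\pi)$ is the image of \eqref{eq:sde} under $p\mapsto-p$.

He, Li, Wang and Zhu \cite{HLWZ} construct the potential theory of the
degenerate process from that of the elliptic processes $\delta>0$. For
phase-space balls they show that committors, equilibrium measures and capacities
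converge as $\delta\downarrow0$. Their argument gives no rate. We ask how far it
can be made quantitative, both for balls and for general sets.

Two guesses are natural. Synchronously coupled paths differ by $\sqrt\delta$,
and the generators differ by $\delta$. Neither gives the worst-case exponent.
Over a time $t$, the added noise displaces the path by $\sqrt{\delta t}$, whereas
the original noise displaces $p$ by $t^{3/2}$ and $\theta$ by $t^{5/2}$. The
displacements balance at the lengths $\delta^{3/4}$ and $\delta^{5/8}$,
respectively, and these turn out to be the worst-case errors.

Three lines of earlier work are relevant. First, the regularization approach to
hypoelliptic capacities comes from Lee, Ramil and Seo \cite{LRS}, who treat the
underdamped diffusion. Its third-order version \cite{HLWZ} is the closest work to
ours, and an Eyring--Kramers law for this process is given in \cite{WZ}. We know
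of no published rate for the limit $\delta\downarrow0$ of these capacities.

Second, the quantitative comparison of exit times in \cite{BGG} requires a
non-characteristic boundary. This fails for every bounded smooth set in our
phase space. Ramil and Rousset \cite{RR} allow characteristic points and classify
the regular ones for second-order kinetic diffusions. On level sets of the
Hamiltonian they find that characteristic points are regular exactly when
$d\le2$. Our lower bound for balls uses the analogous geometry and the same
dimensions.

Third, our method borrows from the study of Gaussian maxima. Combining a soft
maximum, interpolation and anti-concentration is the scheme of Chernozhukov,
Chetverikov and Kato \cite{CCK}. Anti-concentration for the difference of two
Gaussian maxima is studied in \cite{BFS}. The fact that noise of variance
$\delta$ raises a parabolic maximum by order $\delta^{2/3}$ is classical
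\cite{DS,Groeneboom}, and it explains the exponent of our $C^\infty$ example.

Our contributions, all for smooth $U$ in a bounded domain, are the following.
\begin{enumerate}[label=(\roman*)]
\item For the balls of \cite{HLWZ}, with $d\le2$ and a harmonic well of curvature
$L$, the capacity error is at least $\delta^{3/4}$, up to logarithms
(Theorem~\ref{thm:ball}).
\item For every $d$, deforming a ball near a pole at which the normal force does
not vanish produces an error of at least $c\,\delta^{5/8}\log^{-1/4}(1/\delta)$
with a $C^2$ boundary, and at least $c\,\delta^{2/3}$ with a $C^\infty$ boundary
(Theorem~\ref{thm:deformed}).
\item Up to logarithms, the error is at most $\delta^{3/4}$ for the balls of
\cite{HLWZ} and at most $\delta^{5/8}$ for all Lipschitz sets
(Theorem~\ref{thm:upper}). Both exponents are therefore optimal in their classes.
\end{enumerate}

The main new estimate concerns a stationary path that barely touches the
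boundary. We bound the probability that it does so twice, at times a given
distance apart, by shifting the initial point and then the noise between the two
contacts. This uses no regularity of the committor. It gives the upper bounds
directly. It also shows that a $C^2$ boundary can lower the capacity by at most
$\delta^{7/8}$, up to logarithms, so that the gain produced by one well-chosen
patch cannot be cancelled elsewhere.

Section~\ref{sec:main} states the results. Section~\ref{sec:soft} sets up the
interpolation, Section~\ref{sec:upper} proves the upper bounds,
Section~\ref{sec:positive} reduces lower bounds to a local criterion, and
Section~\ref{sec:examples} verifies it. Section~\ref{sec:conclusion} concludes,
and Appendix~\ref{app} proves a gradient formula.

\paragraph{Notation.}
We write $\nabla_q=(\nabla_\theta,\nabla_p)$, $\beta^q=(\beta^\theta,\beta^p)$ and
$\ell=\log(1/\delta)$. Throughout, $\delta$ is sufficiently small. Constants
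$c,C>0$ may depend on $d,\eps,\gamma,L,U$ and the sets, but not on $\delta$. The
notation $X\lesssim Y$ means $X\le\ell^CY$. A quantity is \emph{negligible} if it
is $O(\delta^n)$ for every $n$. For a path $k$, $\|k\|$ is the supremum norm on
the time interval in question, and $\|k\|_{\mathcal H}^2=\int|\dot k|^2$.

\section{Main Results}\label{sec:main}

\begin{assumption}[Potential and sets]\label{ass}
The potential $U$ is smooth and $e^{-U/\eps}$ is integrable. The sets
$A,B,\calD\subset\R^{3d}$ are nonempty, bounded and open, with Lipschitz
boundaries. The closures $\overline A,\overline B$ are disjoint subsets of
$\calD$.
\end{assumption}

This assumption is in force throughout. The \emph{ball geometry} is the case in
which $A$ and $B$ are balls of radius $\rho$ centered at $(m,0,0)$ and
$(m',0,0)$, and $\calD$ is a ball centered at the origin. In \cite{HLWZ}, $m$ and
$m'$ are local minima of $U$; we do not need this.

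Let $\Omega=\calD\setminus(\overline A\cup\overline B)$ and
$\tau=\inf\{t\ge0:Z_t\notin\Omega\}$. Fix
$\psi\in C_c^\infty(\calD\setminus\overline B)$ with $0\le\psi\le1$ and $\psi=1$
near $\overline A$. The committor $h_\delta(z)$ is the probability that
$Z_\tau\in\overline A$ when $Z_0=z$. A star denotes the same object for the
adjoint process. For $\delta\ge0$, set
\begin{equation}\label{eq:cap}
\Cap_\delta=\int h^*_\delta\,(-\calL_\delta\psi)\,d\pi .
\end{equation}
In the ball geometry these are the regularized and weak capacities of
\cite{HLWZ}. They do not depend on $\psi$. For $\delta>0$ this holds because
$\calL^*_\delta h^*_\delta=0$ in $\Omega$, and for $\delta=0$ it then follows
from Theorem~\ref{thm:upper}.

\begin{theorem}[Lower bound for balls]\label{thm:ball}
Adopt the ball geometry. Suppose that $d\in\{1,2\}$ and that
$\nabla U(\theta)=L(\theta-m)$ in a neighborhood of $\{|\theta-m|\le\rho\}$.
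Then, for all small $\delta$,
\[
\Cap_\delta-\Cap_0\ge\ell^{-C}\delta^{3/4}.
\]
\end{theorem}

A small change of shape makes the convergence slower, in every dimension.

\begin{definition}[Deformed ball]\label{def:deformed}
Start from the ball geometry and suppose that $\partial_1U(m-\rho e_1)\ne0$. Let
$z^0=(m-\rho e_1,0,0)$, and write $z-z^0=(\vartheta,y)\in\R\times\R^{3d-1}$,
where $\vartheta$ is the $\theta_1$-coordinate. Let $\mathsf a(y)$ be the value of
$\gamma r_1-L^{-1}\partial_1U(\theta)$ at $z^0+(0,y)$, so that
$\mathsf a(0)\ne0$. For an even function $g$, put
\[
F_0(y)=\rho-\sqrt{\rho^2-|y|^2},\qquad
F_1(y)=\frac{p_1^2}{2\mathsf a(y)}+g(p_1).
\]
Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. For small $\varrho>0$, let $\chi(y)=\chi_0(|y|/\varrho)$ and
\[
A_g=\big\{|y|<\rho,\ \ \chi F_1+(1-\chi)F_0<\vartheta<2\rho-F_0\big\}.
\]
\end{definition}

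The quantity $\vartheta-p_1^2/(2\mathsf a)$ is the position at which a particle
with constant acceleration $\mathsf a$ turns around. It is almost conserved, so
trajectories follow $\partial A_g$ for an unusually long time.

\begin{theorem}[Lower bounds for deformed balls]\label{thm:deformed}
Let $d\ge1$. In the setting of Definition~\ref{def:deformed}, fix $\varrho$
sufficiently small and replace $A$ by $A_g$. The following hold for all small
$\delta$.
\begin{enumerate}[label=(\roman*)]
\item If $g(x)=|x|^{5/2}\log(1/|x|)$, then $\partial A_g$ is $C^2$ and
$\Cap_\delta-\Cap_0\ge c\,\ell^{-1/4}\delta^{5/8}$.
\item If $g(x)=x^2$, then $\partial A_g$ is $C^\infty$ and
$\Cap_\delta-\Cap_0\ge c\,\delta^{2/3}$.
\end{enumerate}
\end{theorem}

Such sets exist for every potential, since $\partial_1U\not\equiv0$. Their
boundaries tend to the sphere in $C^1$ as $\varrho\downarrow0$. The next theorem
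shows that Theorems~\ref{thm:ball} and~\ref{thm:deformed}(i) are extremal.

\begin{theorem}[Matching upper bounds]\label{thm:upper}
Let $\alpha=5/8$ in general and $\alpha=3/4$ in the ball geometry. For all small
$\delta$ and all $f\in C^1_b(\R^{3d})$,
\[
|\Cap_\delta-\Cap_0|\le\ell^C\delta^{\alpha},\qquad
\Big|\int f\,(h^*_\delta-h^*_0)\,d\pi\Big|\le\ell^C\delta^\alpha\|f\|_{C^1_b}.
\]
\end{theorem}

\begin{remark}[Committors and equilibrium measures]
By \eqref{eq:cap},
$|\Cap_\delta-\Cap_0|\le C\|h_\delta^*-h_0^*\|_{L^1(\pi)}+C\delta$. Each lower
bound therefore also holds for $\|h_\delta^*-h_0^*\|_{L^1(\pi)}$, the quantity in
\cite[Theorem~2.11(i)]{HLWZ}. In the other direction, take $f=\calL_0\Phi$ and
$f=1$ in Theorem~\ref{thm:upper}. In the setting of \cite{HLWZ}, this gives the
rate $\ell^C\delta^{3/4}$ for the equilibrium measure tested against $C^3$
functions, and for the ratio $\int h^*_\delta\,d\pi/\Cap_\delta$ in the
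normalized capacity--hitting identity.
\end{remark}

\subsection{Soft Killing and Interpolation}\label{sec:soft}

Changing $U$ outside a large ball only multiplies $\pi|_\calD$ by a constant. We
therefore assume that $U(\theta)=|\theta|^2$ for large $|\theta|$. The drift in
\eqref{eq:sde} then has bounded derivatives of all orders. The equation can be
solved for each continuous path $\beta$, and the solution is differentiable in
$(Z_0,\beta)$. The measure $\pi$ is invariant, and the time reversal of the
stationary process is the adjoint process. By the reflection $p\mapsto-p$, every
general estimate below also holds for the adjoint process.

Fix $\delta$ and put
\[
T=\ell^{-10},\qquad \kappa=\delta^2,\qquad \bar\kappa=\ell^2\kappa .
\]
From now on $Z$ solves \eqref{eq:sde} with a parameter $\nu\in[0,\delta]$ in
place of $\delta$. All constants are uniform in $\nu$.

Choose a $C^2$ function $\phi$, constant outside a fixed compact set, with
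$|\phi|+|\nabla\phi|\le C$ and the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $\phi\ge-\kappa$ on $\overline\Omega$, $\phi\le\kappa$ off $\Omega$, and
$|\phi|\ge c\min\{1,\dist(\cdot,\partial\Omega)\}-\kappa$.
\item Each point of $\partial\Omega$ has a neighborhood and a unit vector $e$,
both independent of $\delta$, such that $e\cdot\nabla\phi\ge c$ on that
neighborhood.
\end{enumerate}
For Lipschitz boundaries, mollify the truncated signed distance at scale
$\kappa$; then (P2) follows from the cone property. For $C^2$ boundaries, we take
a $C^2$ defining function independent of $\delta$. In the ball geometry, we take
$\phi=\pm(|z-\text{center}|^2-\text{radius}^2)$ near each sphere.

We replace absorption by killing at rate $V=e^{-\phi/\kappa}$. Let
$I_t=\int_0^tV(Z_s)\,ds$ and $\zeta=\inf\{t:I_t\ge\mathcal E\}$, where
$\mathcal E$ is an independent unit exponential variable. Define
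\[
u_\nu(z)=\E_z\psi(Z_\zeta),\qquad
G_\nu f(z)=\E_z\int_0^\infty e^{-I_t}f(Z_t)\,dt,\qquad
\mathsf C(\nu)=\int u^*_\nu(-\calL_\nu\psi)\,d\pi .
\]
The drift is bounded on $\{\dist(\cdot,\calD)\le2\}$, so a large value of
$|\beta^r_1|$ forces an exit from this set by time $1$. With probability at least
$c$, the path then spends a fixed positive time in $\{V\ge1\}$. The Markov
property gives $\sup_z\Pbb_z(\zeta>t)\le Ce^{-ct}$, and the same bound for
$\tau$. In particular $\|G_\nu f\|_\infty\le C\|f\|_\infty$. Dynkin's formula
gives $u_\nu-\psi=G_\nu\calL_\nu\psi$.

Call the noise \emph{regular} if
$|\beta_t-\beta_s|\le\ell(|t-s|+\kappa^3)^{1/2}$ for all $s,t\le\ell^2+1$. A
union bound over a grid of mesh $\kappa^3$ shows that irregular noise has
negligible probability. For regular noise, Gr\"onwall's lemma gives
\begin{equation}\label{eq:modulus}
|Z_t-Z_s|\le C\ell(|t-s|+\kappa^3)^{1/2}
\end{equation}
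whenever $|t-s|\le1$ and one of the two points lies in a fixed compact set. Thus
$\phi(Z)$ varies by less than $\bar\kappa/2$ in time $\kappa^3$. For regular
noise and $\kappa^3\le t\le\ell^2+1$, it follows that
\begin{equation}\label{eq:softmin}
\min_{[0,t]}\phi(Z)>\bar\kappa\ \Longrightarrow\ I_t\le te^{-\ell^2},
\qquad
\min_{[0,t]}\phi(Z)<-\bar\kappa\ \Longrightarrow\ I_t\ge\kappa^3e^{\ell^2/2}.
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}
For $f\in C_b^1$, the functions $\nu\mapsto\int fu_\nu^*\,d\pi$ and $\mathsf C$
are continuous on $[0,\delta]$ and $C^1$ on $(0,\delta]$, with
\begin{equation}\label{eq:interp}
\frac d{d\nu}\int fu^*_\nu\,d\pi=-\eps\int\nabla_qG_\nu f\cdot\nabla_qu^*_\nu\,d\pi,
\qquad
\mathsf C'(\nu)=\eps\int\nabla_qu_\nu\cdot\nabla_qu^*_\nu\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta$ is fixed, $V$ is bounded above and below by positive constants.
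Continuity follows from pathwise continuity in $\nu$ and dominated convergence.

Let $\nu>0$. By the Feynman--Kac formula, $G_\nu f$ and $u_\nu^*$ are bounded
solutions of $(V-\calL_\nu)G_\nu f=f$ and $(V-\calL_\nu^*)u^*_\nu=V\psi$. They lie
in $H^1(\pi)$ by Caccioppoli's inequality. By \eqref{eq:gen}, the bilinear form of
$V-\calL_\nu$ is bounded and coercive on $H^1(\pi)$. It is affine in $\nu$, with
derivative $(f_1,f_2)\mapsto\eps\int\nabla_qf_1\cdot\nabla_qf_2\,d\pi$. By the
Lax--Milgram theorem, $\nu\mapsto u^*_\nu$ is therefore smooth in $H^1(\pi)$.
Differentiating its equation and testing against $G_\nu f$ gives the first
formula. The second follows from the first and
$u_\nu=\psi+G_\nu\calL_\nu\psi$.
\end{proof}

The gradients in \eqref{eq:interp} can be expressed through the boundary contacts
made before time $T$. The proof is in Appendix~\ref{app}.

\begin{lemma}[Gradient formula]\label{lem:gradient}
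Let $\nu>0$. There is an adapted $3d\times2d$ matrix process $X$, with $X_0$ the
inclusion of the $(\theta,p)$-coordinates, such that $|X_s|\lesssim1$ and
$|X_s-X_0|\lesssim s(1+\sup_{[0,s]}|Z|)$, and for which the following holds. If
$\|f\|_{C^1_b}\le C$ and $w=G_\nu f$, then
\begin{equation}\label{eq:gradient}
\nabla_qw(z)=\frac1\kappa\int_0^T\E_z\Big[\Theta_te^{-I_t}\int_0^tV(Z_s)N_s\,ds\Big]dt
+O\big(\ell^C(1+|z|)\big),
\end{equation}
where $N_s=X_s^\top\nabla\phi(Z_s)$ and
$\Theta_t=\frac2T\mathbf 1_{\{t\ge T/2\}}w(Z_t)+\min\{1,2-2t/T\}f(Z_t)$.
\end{lemma}

\subsection{Grazing Paths and the Upper Bounds}\label{sec:upper}

For $0<S\le2T$, define the grazing event, the set of contact times, and its
diameter by
\[
\Gr_S=\Big\{\big|\min_{[0,S]}\phi(Z)\big|\le\bar\kappa\Big\},\qquad
\calN_S=\{t\in[0,S]:\phi(Z_t)\le\bar\kappa\},\qquad
\Delta_S=\operatorname{diam}\calN_S .
\]

We estimate these along lines transversal to the boundary. Cover $\partial\Omega$
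by the interiors of finitely many cylinders $\{y+ae:y\in Y,\ |a|\le a_0\}$, where
$Y$ is a disc orthogonal to $e$. By (P2) we can arrange that
$e\cdot\nabla\phi\ge c$ near the cylinder and that $\pm\phi(y\pm a_0e)\ge c$ for
$y\in Y$. Put
\[
\Lambda_y(S,s)=\int_{-a_0}^{a_0}
\Pbb_{y+ae}\big(\Gr_S,\ \Delta_S\ge2s,\ \|\beta\|\le\ell\sqrt S\big)\,da .
\]
The event $\|\beta\|>\ell\sqrt S$ has negligible probability. Off this event, a
grazing path starts within $o(1)$ of $\partial\Omega$. Hence
\begin{equation}\label{eq:lines}
\Pbb_\pi(\Gr_S,\ \Delta_S\ge2s)\le C\sum_{\text{cylinders}}\int_Y\Lambda_y(S,s)\,dy+\text{negligible}.
\end{equation}

Fix $y$ and a noise with $\|\beta\|\le2\ell\sqrt S$. For $t\le S$, the flow moves
points of the cylinder by $o(1)$, and its Jacobian is $I+O(S)$. So
$a\mapsto\phi(Z_t(y+ae))$ has derivative in $[c,C]$ and has a unique zero
$a_t=a_t(y,\beta)$. This zero is continuous in $t$ and differentiable in $\beta$.

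\begin{lemma}[Two contacts on a line]\label{lem:line}
We always have $\Lambda_y(S,s)\lesssim\kappa$. Let $\kappa\le s\le S/2$ and
$0<\omega\le1$. Suppose that for each $t_0\in[0,S-s]$ there is a deterministic
path $k$ with $k(0)=0$, $\|k\|_{\mathcal H}=1$ and
$\supp\dot k\subset[t_0,t_0+s]$, such that
\begin{equation}\label{eq:push}
\partial_ka_t\le-\omega\qquad\text{whenever } t\in[t_0+s,S]\text{ and }\|\beta\|\le2\ell\sqrt S .
\end{equation}
Then $\Lambda_y(S,s)\lesssim\kappa^2/\omega$.
\end{lemma}

\begin{proof}
Let $M=\max_{[0,S]}a_t$. If the path from $y+ae$ grazes, then
$|a-M|\le C_1\bar\kappa$. This proves the first claim. Moreover, all its contact
times belong to
\[
\mathcal M=\{t\in[0,S]:a_t\ge M-\kappa_1\},\qquad\kappa_1=2C_1\bar\kappa .
\]
This set does not depend on $a$. Let $t_-$ and $t_+$ be its first and last
points. It suffices to show that
\begin{equation}\label{eq:diam}
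\Pbb\big(t_+-t_-\ge2s,\ \|\beta\|\le\ell\sqrt S\big)\lesssim\kappa/\omega .
\end{equation}
We may assume $\omega>4\ell\kappa_1$, since otherwise \eqref{eq:diam} is trivial.
Let
\[
\mathsf F(t_0)=\big\{t_0-s\le t_-\le t_0,\ \ t_+\ge t_0+s,\ \ \|\beta\|\le\ell\sqrt S\big\}.
\]
On the event in \eqref{eq:diam}, $\mathsf F(t_0)$ occurs for all
$t_0\in[t_-,t_-+s]$. So the left side of \eqref{eq:diam} is at most
$s^{-1}\int_0^{S-s}\Pbb(\mathsf F(t_0))\,dt_0$.

Fix $t_0$ and write $\beta=\beta^\perp+\xi k$, with $\xi$ standard Gaussian and
independent of $\beta^\perp$. Condition on $\beta^\perp$, and suppose that
$\mathsf F(t_0)$ occurs for some value $\xi_0$ with $|\xi_0|\le\ell$. The values
of $\xi$ for which $\|\beta\|\le2\ell\sqrt S$ form an interval. It contains
$[\xi_0-1,\xi_0+1]$, because $\|k\|\le\sqrt S$. On this interval,
$M_1=\max_{[0,t_0]}a_t$ is constant, while $M_2=\max_{[t_0+s,S]}a_t$ decreases at
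rate at least $\omega$. On $\mathsf F(t_0)$ we have $|M_1-M_2|\le\kappa_1$.
Hence every $\xi$ for which $\mathsf F(t_0)$ occurs lies within
$2\kappa_1/\omega$ of $\xi_0$.

Now take $\xi\in[\xi_0+\frac1{2\ell},\xi_0+\frac1\ell]$. Then
$M_2<M_1-\kappa_1$, so $t_+<t_0+s$. We claim that also $t_+\ge t_0-s$. This is
clear if $M$ is attained in $[t_0,t_0+s]$. Otherwise $M(\xi)=M_1\le M(\xi_0)$,
and the time $t_-(\xi_0)\ge t_0-s$ still belongs to $\mathcal M$.

The Gaussian density varies by a bounded factor on
$[\xi_0-1/\ell,\xi_0+1/\ell]$. Comparing the two ranges of $\xi$ gives
\[
\Pbb(\mathsf F(t_0))\le\frac{C\ell\kappa_1}{\omega}\,
\Pbb\big(|t_+-t_0|\le s,\ \|\beta\|\le2\ell\sqrt S\big)+\Pbb(|\xi|>\ell).
\]
The first probability on the right has integral at most $2s$ in $t_0$. The second
is negligible even after division by $s\ge\kappa$. This proves \eqref{eq:diam}.
\end{proof}

The chain $r\to p\to\theta$ determines how large $\omega$ can be.

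\begin{lemma}[Cost of a displacement]\label{lem:control}
Let $e'\in\R^{3d}$ be a unit vector and $[t_0,t_0+s]\subset[0,S]$. In each case
below there is a deterministic $k$, with $k(0)=0$ and
$\supp\dot k\subset[t_0,t_0+s]$, such that the stated bounds hold for every
trajectory and every $t\in[t_0+s,S]$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu>0$: $\|k\|_{\mathcal H}\le C(\nu s)^{-1/2}$ and $\partial_kZ_t=e'+O(S)$.
\item In general: $\|k\|_{\mathcal H}\le Cs^{-5/2}$ and $\partial_kZ_t=e'+O(S+\nu)$.
\item If $e'_\theta=0$: $\|k\|_{\mathcal H}\le Cs^{-3/2}$ and $\partial_kZ_t=e'+O(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write \eqref{eq:sde} as $dZ=b(Z)\,dt+\Sigma\,d\beta$. The variation
$\partial_kZ$ solves the linear equation with bounded matrix $Db(Z_t)$ and
forcing $\Sigma\dot k$. For (a), take $\Sigma\dot k=e'/s$ on $[t_0,t_0+s]$.

For (b) and (c), let $P$ be the quintic polynomial for which
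$(P,\dot P,\ddot P/\gamma)$ equals $0$ at $t_0$ and $e'$ at $t_0+s$. Take $k^q=0$
and $\sigma\dot k^r=P^{(3)}/\gamma+\ddot P+\gamma\dot P$ on this interval. We have
$|P^{(j)}|\le Cs^{-j}$ in general, and $|P^{(j)}|\le Cs^{1-j}$ if $e'_\theta=0$.
This gives the norms. The difference $\partial_kZ-(P,\dot P,\ddot P/\gamma)$
solves the linear equation with forcing $O(|P|+\nu|\dot P|)$. The integral of
this forcing is $O(s+\nu)$ in case (b) and $O(s)$ in case (c). Gr\"onwall's lemma
completes the proof.
\end{proof}

\begin{proposition}[Duration of grazing]\label{prop:grazing}
For $S\le2T$ and $0\le\nu\le\delta$, we have $\Pbb_\pi(\Gr_S)\lesssim\kappa$. For
$\nu>0$, with $\alpha$ as in Theorem~\ref{thm:upper},
\[
\E_\pi[\Delta_S;\Gr_S]\lesssim\kappa^2\nu^{\alpha-1},\qquad
\E_\pi[\Delta_S^2;\Gr_S]\lesssim\kappa^2\nu^{-1/8}.
\]
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:lines} with $s=0$.

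\emph{Lipschitz boundaries.} At $a=a_t$ we have
$\partial_ka_t=-\nabla\phi(Z_t)\cdot\partial_kZ_t/\partial_a\phi(Z_t)$. Apply
Lemma~\ref{lem:control}(a) or (b) with $e'=e$, and normalize $k$. This gives
\eqref{eq:push} with $\omega=c(s^{5/2}+\sqrt{\nu s})$. Thus
\begin{equation}\label{eq:tail}
\Pbb_\pi(\Gr_S,\ \Delta_S\ge2s)\lesssim\frac{\kappa^2}{s^{5/2}+\sqrt{\nu s}},\qquad s\ge\kappa .
\end{equation}
The range $s<\kappa$ contributes $\lesssim\kappa^2$ to both moments. The
substitution $s=\nu^{1/4}s'$ gives
\[
\int_0^\infty\frac{ds}{s^{5/2}+\sqrt{\nu s}}=C\nu^{-3/8},\qquad
\int_0^\infty\frac{s\,ds}{s^{5/2}+\sqrt{\nu s}}=C\nu^{-1/8}.
\]
This proves both moment bounds with $\alpha=5/8$.

\emph{Balls.} By \eqref{eq:tail}, the range $s\le\max\{\kappa,\sqrt\nu\}$
contributes $\lesssim\kappa^2\nu^{-1/4}$ to the first moment. There are $O(\ell)$
larger dyadic values of $s$. It therefore suffices to prove
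\begin{equation}\label{eq:balltail}
\Pbb_\pi(\Gr_S,\ 2s\le\Delta_S\le4s)\lesssim\frac{\kappa^2}{\nu^{1/4}s},
\qquad\max\{\kappa,\sqrt\nu\}\le s\le S/2 .
\end{equation}
Let $\mu(z)=|p|+|r|^2$. We use cylinders of two types. At boundary points with
$\mu=0$, take $e$ to be the normal. It lies in the $\theta$-space, so $p$ and $r$
are constant on each line $y+\R e$. At the other boundary points, take
$e_\theta=0$ and a cylinder on which $\mu\ge c$.

Put $\mu_j=2^j\ell^5s$ and $S_j=\min\{S,2^{j+3}s\}$. Classify a path in the event
\eqref{eq:balltail} by the least $j\ge0$ such that $\mu\le\mu_j$ at its first
contact. Only $O(\ell)$ classes occur, all with $\mu_j\le C$. Cover $[0,S]$ by
$O(S/S_j)\lesssim1/\mu_j$ windows of length $S_j$, so that every subinterval of
length at most $4s$ lies in one of them. Some window contains $\calN_S$, and on
that window the path grazes with contact diameter at least $2s$. By stationarity
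we may treat each window as $[0,S_j]$.

If $\|\beta\|\le2\ell\sqrt{S_j}$ on the window, then
\begin{equation}\label{eq:frozen}
|r_t-r_0|\le C\ell\sqrt{S_j}=o(\sqrt{\mu_j}),\qquad
|p_t-p_0|\le C\big(S_j+\ell\sqrt{\nu S_j}\big)=o(\mu_j).
\end{equation}
So the initial point has $\mu\le2\mu_j$, and also $\mu\ge\mu_j/4$ if $j\ge1$. In
\eqref{eq:lines} we may thus restrict $y$ to a set of measure at most
$C\mu_j^{3d/2}\le C\mu_j^{3/2}$. This remains true for cylinders of the second
type, which occur only when $\mu_j\ge c$.

For $j=0$, take $\omega_0=c(s^{5/2}+\sqrt{\nu s})\ge c\nu^{1/4}s^{3/2}$ as
before. For $j\ge1$, we claim that \eqref{eq:push} holds with
\[
\omega_j=c(\mu_js^{3/2}+\sqrt{\nu s})\ge c\mu_j^{1/2}\nu^{1/4}s .
\]
On a cylinder of the second type, take $e'=e$. On a line of the first type,
either $|p|\ge\mu_j/8$ or $|r|^2\ge\mu_j/8$. Take $e'=\pm(0,p/|p|,0)$ or
$e'=\pm(0,0,r/|r|)$ accordingly. Since $\nabla_{p,r}\phi=\pm2(p,r)$,
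\eqref{eq:frozen} gives $e'\cdot\nabla\phi(Z_t)\ge c\mu_j$. As $S_j=o(\mu_j)$,
Lemma~\ref{lem:control}(a),(c) proves the claim.

By Lemma~\ref{lem:line}, class $j$ has probability
$\lesssim\mu_j^{-1}\mu_j^{3/2}\kappa^2/\omega_j\lesssim\kappa^2/(\nu^{1/4}s)$.
Summing over $j$ proves \eqref{eq:balltail}.
\end{proof}

The first bound of the proposition also justifies the use of soft killing.

\begin{lemma}[Soft and hard killing]\label{lem:softhard}
For $0\le\nu\le\delta$, we have $\|u^*_\nu-h^*_\nu\|_{L^1(\pi)}\lesssim\kappa$.
Hence $|\mathsf C(\nu)-\Cap_\nu|\lesssim\kappa$.
\end{lemma}

\begin{proof}
We argue for the forward process, started from $\pi$. Cover $[0,\ell^2]$ by
consecutive windows of length $T$. Outside an event of probability
$\lesssim\kappa$, the noise is regular, $\zeta\le\ell^2$,
$\kappa\le\mathcal E\le1/\kappa$, and no window is grazing. By
\eqref{eq:softmin}, there is then a first window on which
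$\min\phi(Z)<-\bar\kappa$, and it contains $\zeta$. By (P1), it also contains
$\tau$. By \eqref{eq:modulus}, the path cannot visit the compact set
$\supp\nabla\psi\subset\Omega$ during this window. Thus
$\psi(Z_\zeta)=\psi(Z_\tau)$. Since $h_\nu(z)=\E_z\psi(Z_\tau)$, the claim
follows.
\end{proof}

We next record how stationarity converts two-sided contacts into durations. Start
a forward path and a conditionally independent adjoint path from $Z_0\sim\pi$.
Reading the second backwards gives a stationary path on $[-T,T]$. Let
$\Delta_{t',t}$ be the diameter of its contact set in $[-t',t]$. On
$\Gr_t\cap\Gr^*_{t'}$, the path grazes on $[-t',t]$, and time $0$ lies in the
convex hull of the contact set. Shift time by $t'$, and integrate over $t'$ with
$S=t+t'$ fixed. For $j=0,1$ this gives
\begin{equation}\label{eq:twosided}
\int_0^T\!\!\int_0^T\E_\pi\big[\Delta_{t',t}^{\,j};\ \Gr_t\cap\Gr^*_{t'}\big]dt\,dt'
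\le\int_0^{2T}\E_\pi\big[\Delta_S^{j+1};\Gr_S\big]dS .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $v(z)=\kappa^{-1}\int_0^T\Pbb_z(\Gr_t)\,dt$. We have $I_te^{-I_t}\le1$. By
\eqref{eq:softmin}, this quantity is negligible off $\Gr_t$ when the noise is
regular and $t\ge\kappa^3$. For $\|f\|_{C_b^1}\le1$, Lemma~\ref{lem:gradient}
therefore gives
\begin{equation}\label{eq:gradbound}
|\nabla_qG_\nu f|+|\nabla_qu_\nu|\lesssim1+|z|+v,\qquad
|\nabla_qu_\nu^*|\lesssim1+|z|+v^* .
\end{equation}
By Proposition~\ref{prop:grazing}, $\int(v+v^*)\,d\pi\lesssim1$. Since
$v,v^*\le1/\kappa$ and $\pi$ has Gaussian tails, also
$\int|z|(v+v^*)\,d\pi\lesssim1$. Finally, \eqref{eq:twosided} with $j=0$ and
Proposition~\ref{prop:grazing} give $\int vv^*\,d\pi\lesssim\nu^{\alpha-1}$. So
both derivatives in \eqref{eq:interp} are $\lesssim\nu^{\alpha-1}$ in absolute
value. Integrate over $(0,\delta]$, and apply Lemma~\ref{lem:softhard} at $\nu=0$
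and $\nu=\delta$.
\end{proof}

\subsection{A Local Criterion for Lower Bounds}\label{sec:positive}

From now on all boundaries are $C^2$. Two contacts that are close in time then
have almost the same normal. This makes $\mathsf C'$ positive up to a small error.

Let $d_0=\dist(\supp\nabla\psi,\partial\Omega)$ and
$\mathsf O=\{\dist(\cdot,\partial A)<d_0/2\}$. For a time $t_*\le T/2$, which may
depend on $\nu$, define
\[
J(z)=\kappa^{-1}\E_z\big[I_{t_*}e^{-I_{t_*}}\big(1-u_\nu(Z_{t_*})\big)\big]\ge0 .
\]
This measures paths that graze $A$ before time $t_*$ and then escape from it.

\begin{proposition}[Absence of cancellation]\label{prop:positive}
For $C^2$ boundaries,
\begin{equation}\label{eq:criterion}
\Cap_\delta-\Cap_0\ge\frac\eps2\int_{\delta/2}^\delta\!\int_{\mathsf O}|\nabla_q\phi|^2JJ^*\,d\pi\,d\nu-\ell^C\delta^{7/8}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:interp} and~\ref{lem:softhard}, it suffices to show that, for
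$0<\nu\le\delta$,
\begin{equation}\label{eq:derivlower}
\int\nabla_qu_\nu\cdot\nabla_qu_\nu^*\,d\pi\ge\frac12\int_{\mathsf O}|\nabla_q\phi|^2JJ^*\,d\pi-\ell^C\nu^{-1/8}.
\end{equation}
If $\dist(z,\partial\Omega)\ge d_0/2$, then $v(z)$ and $v^*(z)$ are negligible. By
\eqref{eq:gradbound}, such points contribute $O(\ell^C)$.

Let $\dist(z,\partial\Omega)<d_0/2$. Apply \eqref{eq:gradient} with
$f=\calL_\nu\psi$ and $w=u_\nu-\psi$. For regular noise, the path stays up to time
$T$ in a region where $\psi$ is constant. There $f=0$. Moreover, $w=u_\nu-1\le0$
there if $z\in\mathsf O$, and $w=u_\nu\ge0$ otherwise. Let $\mathsf m_z$ be the
positive measure
\[
\frac2{T\kappa}\,|w(Z_t)|\,e^{-I_t}V(Z_s)\,ds\,dt\,d\Pbb_z,\qquad
T/2\le t\le T,\quad0\le s\le t,
\]
restricted to regular noise, to $\Gr_t$, and to $s\in\calN_t$. By
\eqref{eq:softmin}, these restrictions remove negligible mass. The total mass
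satisfies $|\mathsf m_z|\lesssim v(z)$, and
\[
\nabla_qu_\nu(z)=\pm\int N_s\,d\mathsf m_z+O(\ell^C).
\]
The adjoint formula holds with the same sign.

Put $n=\nabla_q\phi(z)$. Since $\nabla\phi$ is Lipschitz, \eqref{eq:modulus} and
Lemma~\ref{lem:gradient} give $|N_s-n|^2\lesssim s+\kappa^3$. For any vectors
$N,N'$,
\[
2N\cdot N'\ge|n|^2-|N-n|^2-|N'-n|^2 .
\]
Consequently,
\[
\nabla_qu_\nu\cdot\nabla_qu_\nu^*\ge\frac12|n|^2|\mathsf m_z||\mathsf m^*_z|
-\ell^C\iint(s+s')\,d\mathsf m_z\,d\mathsf m_z^*-\ell^C(1+v+v^*).
\]
Here $s$ and $-s'$ are contact times of the two-sided path, so
$s+s'\le\Delta_{t',t}$. Integrate out $s$ and $s'$ using $I_te^{-I_t}\le1$. Then
\eqref{eq:twosided} with $j=1$ and Proposition~\ref{prop:grazing} show that the
double integral has $\pi$-integral $\lesssim\nu^{-1/8}$.

It remains to bound $|\mathsf m_z|$ from below for $z\in\mathsf O$. The process
$e^{-I_t}w(Z_t)+\int_0^te^{-I_s}f(Z_s)\,ds$ is a martingale, and its integral term
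vanishes up to time $T$ for regular noise. For $t_*\le t\le T$ we thus have, up
to negligible errors,
\[
\E_z\big[|w(Z_t)|I_te^{-I_t}\big]\ge-\E_z\big[I_{t_*}e^{-I_t}w(Z_t)\big]
=-\E_z\big[I_{t_*}e^{-I_{t_*}}w(Z_{t_*})\big]=\kappa J(z).
\]
So $|\mathsf m_z|\ge J(z)$ up to a negligible error, and likewise for the adjoint.
This proves \eqref{eq:derivlower}.
\end{proof}

In the rest of this section, $\delta/2\le\nu\le\delta$ and $\nu\le t_*\le T/2$.
We put
\[
\lambda=\sqrt{\nu t_*},\qquad\hat\beta_s=t_*^{-1/2}\beta_{t_*s}\quad(0\le s\le1).
\]
Note that $\bar\kappa=o(\lambda)$. The next lemma bounds $J$ from below when the
added noise can decide whether a contact occurs.

\begin{lemma}[Forcing a contact]\label{lem:contact}
Let $x\le\phi$ be a function near $z$ with $\lambda\le x(z)\le2\lambda$. Let
$\mathsf n\in\R^{2d}$ satisfy $c\le|\mathsf n|\le C$, and let $\mathcal B$ be an
event determined by $\hat\beta^r$ with $\Pbb(\mathcal B)\gtrsim1$. Suppose that,
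for a constant $K$ and a number $\mathsf p>0$, every noise in $\mathcal B$ with
$|\mathsf n|\,\|\hat\beta^q\|\le K+11$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $|x(Z_{t_*s})-x(z)-\lambda\,\mathsf n\cdot\hat\beta^q_s|\le\lambda(Ks+\frac14)$
for $0\le s\le1$;
\item $(\phi-x)(Z_{t_*s})\le2\lambda$ for some $s\in[\frac13,\frac23]$;
\item $1-u_\nu(Z_{t_*})\ge\mathsf p$ if $x(Z_{t_*})\ge\lambda$.
\end{enumerate}
Then $J(z)\ge c\,\mathsf p\,\Pbb(\mathcal B)/\lambda$.
\end{lemma}

\begin{proof}
Put $K'=K+10$ and $f_0(s)=K's$. Let $f_1$ be piecewise linear, with values
$0,-K',-K',K'$ at $0,\frac13,\frac23,1$. For $\xi\in[0,1]$, let
$k_\xi=((1-\xi)f_0+\xi f_1)\,\mathsf n/|\mathsf n|^2$. Let $\mathcal B'$ be the
set of regular noises in $\mathcal B$ with
$|\mathsf n|\,\|\hat\beta^q\|\le\frac14$. Then
$\Pbb(\mathcal B')\ge c\,\Pbb(\mathcal B)$.

Take a noise in $\mathcal B'$ and add $k_\xi$ to $\hat\beta^q$. By (a),
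$x(Z_{t_*})\ge\lambda$ for every $\xi$, so (c) applies. For $\xi=0$, (a) gives
$\phi(Z)\ge\lambda/2$ on $[0,t_*]$. For $\xi=1$, (a) and (b) give
$\min\phi(Z)\le-\lambda$. The shifted noise is regular up to a factor $2$, which
does not affect \eqref{eq:softmin}. So $I_{t_*}$ passes from below $1$ to above
$2$ as $\xi$ goes from $0$ to $1$.

Since $|\partial_\xi Z_t|\le C\lambda$, we have
$|\partial_\xi\log I_{t_*}|\le C\lambda/\kappa$. Hence $I_{t_*}\in[1,2]$ for a set
of $\xi$ of measure at least $c\kappa/\lambda$. The Cameron--Martin density of the
shift $k_\xi$ is at least $c$ on $\mathcal B'$, because $k_\xi$ has three linear
pieces with bounded slopes. Apply the Cameron--Martin formula to $J(z)$ for each
$\xi$, restrict to $\mathcal B'$, and integrate over $\xi$.
\end{proof}

To verify (c), it will be enough to bring the path to a fixed distance from $A$.

\begin{lemma}[Escape along a ray]\label{lem:ray}
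Let $\mathsf K$ be a fixed compact set. Suppose that each of its points is the
origin of a closed ray, parallel to the $r$-space, that misses $\overline A$.
Then $1-u_\nu\ge c$ on $\mathsf K$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat a neighborhood of one point. Choose a segment
of its ray that ends at distance at least $2$ from $\calD$. Consider the noise
path with $\beta^q=0$ for which $\sigma\beta^r$ traverses this segment in time
$t_1$ and then rests for time $t_1$. Fix $t_1$ small. For all noises in a small
fixed tube around this path, $Z$ stays close to the segment and spends the second
period near its end. The tube has probability at least $c$. Close to the segment
we have $\phi\ge c$ on $\supp\psi$, and near its end $\phi\le-c$. So, up to
negligible probability, these paths are killed at a point where $\psi=0$.
\end{proof}

\subsection{Proofs of the Lower Bounds}\label{sec:examples}

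In both theorems the sets are invariant under $p\mapsto-p$. We choose $\phi$ and
$\psi$ even in $p$, so that $J^*(\theta,p,r)=J(\theta,-p,r)$.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Take $t_*=\sqrt\nu$, so that $\lambda=t_*^{3/2}=\nu^{3/4}$. Put $q=(\theta-m,p)$
and $x(z)=|q|^2-\rho^2$. Near $\partial A$ we have $\phi=x+|r|^2$.

\emph{Step 1: expansion.} By the hypothesis on $U$, the drift $b_q$ of $q$
satisfies $q\cdot b_q=\gamma p\cdot r+O(\nu)$ near $\overline A$. Start within
$o(1)$ of $\partial A$, and suppose that $t\le T$ and
$\sup_{[0,t]}|\beta|=o(1)$. Put $R_t=r_0+\sigma\beta^r_t$. Then $r_t=R_t+O(t)$ and
$q_t=q_0+O(t+\sqrt\nu)$. Differentiating $|q_t-\sqrt{2\eps\nu}\,\beta^q_t|^2$ in
$t$ gives
\begin{equation}\label{eq:ballexp}
x(Z_t)=x(Z_0)+2\gamma\,p_0\cdot\int_0^tR_s\,ds+\sqrt\nu\,\mathsf n\cdot\beta^q_t+O(t^2+\nu),
\qquad\mathsf n=2\sqrt{2\eps}\,q_0 .
\end{equation}

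\emph{Step 2: escape from a collar.} In a fixed collar $\{0<\phi\le c_1\}$ of
$A$, we have $\calL_\nu\phi=d\sigma^2-2\gamma|r|^2+O(\nu)$ and
$\nabla_r\phi=2r$. Hence $\calL_\nu e^{\gamma\phi/\sigma^2}\ge0$ there. By
optional stopping, the path from $z$ reaches $\{\phi=c_1\}$ before
$\{\phi=\phi(z)/2\}$ with probability at least $c\phi(z)$. If $\phi(z)\ge\delta$,
killing before that time has negligible probability. Lemma~\ref{lem:ray} applies
to the outer sphere of the collar. Thus, in this collar,
\begin{equation}\label{eq:collar}
1-u_\nu(z)\ge c\,\phi(z)\qquad\text{if }\delta\le\phi(z)\le c_1 .
\end{equation}

\emph{Step 3: escape from distance $\lambda$.} We claim that
\begin{equation}\label{eq:escape}
1-u_\nu(z)\gtrsim t_*^{(2-d)/4}
\end{equation}
whenever
\begin{equation}\label{eq:region}
\lambda\le x(z)\le C\lambda,\qquad\sqrt{t_*}\le|r|\le5\sqrt{t_*},\qquad
|p|\ge\rho/4,\qquad p\cdot r\ge0 .
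\end{equation}
By \eqref{eq:collar} and the strong Markov property, it suffices to find an event
of probability $\gtrsim t_*^{(2-d)/4}$ on which $\phi(Z)$ stays above $\bar\kappa$
and reaches a level $\gtrsim1$ by time $T$. We may discard irregular noise.

Let $d=1$. We take $p_0>0$ and $r_0>0$; the other case is symmetric. The theorem
of Goldman and of Isozaki and Watanabe \cite{Goldman,IW} (see
\cite[(3.2)]{AS}) states that
\[
\Pbb\Big(\int_0^t\beta^r_s\,ds\ge-y\ \text{ for all }t\le1\Big)\sim c\,y^{1/6},\qquad y\downarrow0 .
\]
We apply it with $y$ a small multiple of $\lambda$, so that
$y^{1/6}=c\,t_*^{1/4}$. As in \cite{AD}, we move the barrier by a Cameron--Martin
shift. The path $k(t)=\ell^{-2}(\sqrt{t+t_*}-\sqrt{t_*})$ on $[0,1]$ satisfies
\[
\|k\|_{\mathcal H}^2\le\ell^{-3},\qquad
\int_0^tk(s)\,ds\ge\ell^{-2}\big(\tfrac13t^{3/2}-9\lambda\big).
\]
Its Cameron--Martin density is therefore at least $\frac12$ outside an event of
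negligible probability. So, with probability at least $c\,t_*^{1/4}$,
\[
2\gamma p_0\int_0^tR_s\,ds\ge-\lambda/4+3c_2\ell^{-2}t^{3/2}\qquad\text{for all }t\le1 .
\]
Independently, the event
\[
\sqrt\nu\,\mathsf n\cdot\beta^q_t\ge-\lambda/8-c_2\ell^{-2}t\sqrt{t_*}\qquad\text{for all }t\ge0
\]
has probability at least $c\ell^{-2}$. This follows from the formula for crossing
a linear barrier, since $\lambda\sqrt{t_*}=\nu$. Now
$t\sqrt{t_*}\le t^{3/2}+\lambda$, $\nu=o(\lambda)$, and
$t^2\le\ell^{-5}t^{3/2}$ for $t\le T$. On both events, \eqref{eq:ballexp} thus
gives
\[
\phi(Z_t)\ge x(Z_t)\ge\lambda/2+c_2\ell^{-2}t^{3/2},\qquad t\le T .
\]
This proves \eqref{eq:escape} for $d=1$.

Let $d=2$. Now we keep $r$ away from the origin instead. Put $\rho_0=|r_0|$ and
$\rho_{j+1}=\rho_j^{9/10}$. Let $j_*$ be the first index with
$\rho_{j_*}\ge\ell^{-10}$. Then $j_*=O(\log\ell)$ and $\rho_{j_*}\le\ell^{-9}$.
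From radius $\rho_j$, the planar Brownian motion $R$ reaches radius $\rho_{j+1}$
before radius $\rho_j^{11/10}$ with probability $\frac12$. By Markov's
inequality, it does so within time $C\rho_{j+1}^2$ with probability at least
$\frac14$. All stages $j<j_*$ therefore succeed with probability at least
$4^{-j_*}\gtrsim1$, in total time less than $T$.

During stage $j$ we have $t+t_*\le C\rho_{j+1}^2$. Step~1 then gives
\[
x(Z_t)\ge-C\ell\rho_j^{27/10},\qquad|r_t|\ge\rho_j^{11/10}-C\rho_j^{9/5}.
\]
As $\rho_j\le\ell^{-10}$, it follows that
$\phi(Z_t)\ge\frac12\rho_j^{11/5}>\bar\kappa$. In the last stage this lower bound
is $\gtrsim1$. This proves \eqref{eq:escape} for $d=2$.

\emph{Step 4: contacts.} Let
\[
\mathcal F=\{\lambda\le x\le2\lambda,\ |r|\le\sqrt{t_*},\ |p|\ge\rho/2\}.
\]
This set is even in $p$, and $\pi(\mathcal F)\ge c\lambda t_*^{d/2}$. On it,
$|\nabla_q\phi|\ge c$. For $z\in\mathcal F$, put $\hat R_s=t_*^{-1/2}R_{t_*s}$ and
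\[
\mathcal B=\Big\{\|\hat R\|\le4,\quad\min_{[1/3,2/3]}|\hat R|\le t_*^{1/4},\quad
p_0\cdot\hat R_1\ge2|p_0|\Big\}.
\]
For $d\le2$, a Brownian motion started in the unit ball hits the centered ball of
radius $t_*^{1/4}$ within time $\frac13$, and before reaching radius $2$, with
probability at least $c/\log(1/t_*)$. The Markov property gives
$\Pbb(\mathcal B)\ge c/\ell$.

We check the conditions of Lemma~\ref{lem:contact}. Condition (a) follows from
\eqref{eq:ballexp} with $K=16\gamma\rho$, since $t_*^2+\nu=o(\lambda)$. Condition
(b) holds because $|r|^2\le(t_*^{3/4}+Ct_*)^2\le2\lambda$ when
$|\hat R|\le t_*^{1/4}$. If $x(Z_{t_*})\ge\lambda$, then $Z_{t_*}$ satisfies
\eqref{eq:region}, so (c) follows from \eqref{eq:escape}. Hence
$J,J^*\gtrsim t_*^{(2-d)/4}/\lambda$ on $\mathcal F$, and
\[
\int_{\mathsf O}|\nabla_q\phi|^2JJ^*\,d\pi\gtrsim
\lambda t_*^{d/2}\,\frac{t_*^{(2-d)/2}}{\lambda^2}=\frac{t_*}\lambda=\nu^{-1/4}.
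\]
Since $3/4<7/8$, the theorem follows from \eqref{eq:criterion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deformed}]
Take $\varrho$ so small that $\overline{A_g}\subset\calD\setminus\overline B$,
that $g$ is convex on $[-2\varrho,2\varrho]$, and that
$\mathsf a_*=\min_{|y|\le2\varrho}|\mathsf a(y)|>0$. The boundary has the
regularity of $g$. Choose $\phi=F_1(y)-\vartheta$ on a closed ball of radius
$\varrho'$ about $z^0$, where $\varrho'<\min\{\varrho,\varrho^2/(2\rho)\}$. There
$|\nabla_q\phi|\ge1$. Define $t_*$ as the small positive solution of
\[
g(t_*)=\sqrt{\nu t_*}=\lambda .
\]
In case (i), $t_*$ is of order $\delta^{1/4}\ell^{-1/2}$, so $\lambda$ is of order
$\delta^{5/8}\ell^{-1/4}$. In case (ii), $t_*=\nu^{1/3}$ and $\lambda=\nu^{2/3}$.
In both cases, $\sqrt\nu\le t_*$, $\lambda\le t_*^2$ and $t_*^{5/2}=o(\lambda)$.

\emph{Step 1: expansion.} Start from a point $z$ with
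\begin{equation}\label{eq:start}
|z-z^0|\le\varrho'/2,\qquad|p_1|\le Ct_*,\qquad|\phi(z)|\le C\lambda .
\end{equation}
Then $|\vartheta|\le Ct_*^2$. Below, $p_1,\vartheta,\mathsf a$ without a time
argument denote values at $z$. Put $s=t+t_*$ and
$\Upsilon_t=s+\sup_{[0,t]}|\beta|$, and suppose that $\Upsilon_t$ is below a small
constant. Up to time $t$, the path stays within $C\Upsilon_t\le\varrho'/2$ of $z$.
So the drift of $p_1$ and the value $\mathsf a(y_t)$ both equal
$\mathsf a+O(\Upsilon_t)$. Using $\sqrt\nu\le s$, we obtain
\begin{align*}
p_1(t)&=p_1+\mathsf at+O(s\Upsilon_t),\\
\vartheta(t)&=\vartheta+p_1t+\tfrac12\mathsf at^2+\sqrt{2\eps\nu}\,\beta^{\theta_1}_t+O(s^2\Upsilon_t),\\
\frac{p_1(t)^2}{2\mathsf a(y_t)}&=\frac{p_1^2}{2\mathsf a}+p_1t+\tfrac12\mathsf at^2+O(s^2\Upsilon_t).
\end{align*}
The terms $p_1t+\frac12\mathsf at^2$ cancel in $\phi$. Since $|g'(x)|\le C|x|$,
\begin{equation}\label{eq:turn}
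\phi(Z_t)=\phi(z)+g(p_1+\mathsf at)-g(p_1)-\sqrt{2\eps\nu}\,\beta_t^{\theta_1}+O(s^2\Upsilon_t).
\end{equation}

\emph{Step 2: escape.} We claim that $1-u_\nu(z)\ge c$ if, in addition to
\eqref{eq:start}, $\phi(z)\ge\lambda$ and $\mathsf ap_1\ge0$. By convexity and the
doubling property of $g$, there is $c_3>0$ such that, for small $t$,
\[
\phi(z)+g(p_1+\mathsf at)-g(p_1)\ge g(t_*)+g(\mathsf at)\ge3c_3\,g(s).
\]
With probability $1-e^{-c_3^2/\eps}$, we have
$\sqrt{2\eps\nu}\,\beta^{\theta_1}_t\le c_3\lambda s/t_*$ for all $t\ge0$. By
convexity, $\lambda s/t_*\le g(s)$ for small $s$.

By the law of the iterated logarithm, the bound
$|\beta_t|\le C_2\sqrt{t\log(1/t)}$ holds for all $t\le1/e$ with probability
tending to $1$ as $C_2\to\infty$. Fix $C_2$ so that both events occur with
probability at least $c$. The error in \eqref{eq:turn} is then at most
$Cs^{5/2}\sqrt{\log(1/s)}$. This is at most $c_3g(s)$ for $t\le T_1$, where
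$T_1>0$ is a small constant. Therefore
\[
\phi(Z_t)\ge c_3\,g(t+t_*)\ge c_3\lambda,\qquad t\le T_1 .
\]
Up to negligible probability, the path is alive at time $T_1$ and lies in the
fixed compact set $\mathsf K=\{|z-z^0|\le\varrho',\ \phi\ge c_3g(T_1)\}$.

From a point of $\mathsf K$, follow the ray along which $r_1$ decreases. Since
$\partial_{r_1}F_1=-\gamma p_1^2/(2\mathsf a^2)\le0$, the inequality
$\vartheta<F_1$ persists while $|y|\le2\varrho$. Wherever
$\varrho\le|y|\le\rho$, we have $\vartheta\le\varrho'<F_0$. So the ray misses
$\overline{A_g}$, and Lemma~\ref{lem:ray} proves the claim.

\emph{Step 3: contacts.} Let
\[
\mathcal F=\{|z-z^0|\le\varrho'/4,\ \ \lambda\le\phi\le2\lambda,\ \ |p_1|\le\mathsf a_*t_*/2\}.
\]
This set is even in $p$, and $\pi(\mathcal F)\ge c\lambda t_*$. For
$z\in\mathcal F$, apply Lemma~\ref{lem:contact} with $x=\phi$,
$\mathsf n=(-\sqrt{2\eps}\,e_1,0)$ and $\mathcal B=\{\|\hat\beta^r\|\le1\}$.

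For $t\le t_*$ and bounded $\hat\beta$, the error in \eqref{eq:turn} is
$O(t_*^{5/2})=o(\lambda)$. Also $|g(p_1+\mathsf at)-g(p_1)|\le K\lambda t/t_*$ for
a constant $K$. This gives (a), and (b) is trivial. At time $t_*$ the path
satisfies \eqref{eq:start}, and $p_1(t_*)$ has the sign of $\mathsf a$. So Step~2
gives (c) with $\mathsf p=c$. Hence $J,J^*\ge c/\lambda$ on $\mathcal F$, and
\[
\int_{\mathsf O}|\nabla_q\phi|^2JJ^*\,d\pi\ge\frac{c\,t_*}\lambda=\frac{c\,\lambda}\nu .
\]
Insert this in \eqref{eq:criterion}. In both cases
$\ell^C\delta^{7/8}=o(\lambda)$, which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

At fixed temperature and in a bounded domain, the best exponent with which the
regularized capacity converges for all smooth potentials and all dimensions is
$3/4$ for the balls of \cite{HLWZ}. For Lipschitz sets, and already for $C^2$
sets, it is $5/8$ in each dimension and for each potential. In the examples, the
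error comes from paths that follow the boundary long enough for the added noise
to decide whether they enter.

Several points are not settled here. The logarithmic factors in the upper and
lower bounds do not match. For $C^\infty$ sets, we only show that the worst-case
exponent lies in $[5/8,2/3]$. For balls, we claim optimality only when $d\le2$.
Finally, the upper bound for committors is proved against $C^1$ test functions,
and not in $L^1$.

\appendix

\section{Proof of the Gradient Formula}\label{app}

The argument is Bismut's integration by parts with an explicit control; see
\cite{GW} for the kinetic case. The control is chosen so that its cost stays
bounded as $\nu\downarrow0$.

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
The Markov property at time $t'$, averaged over $t'\in[T/2,T]$, gives
\[
w(z)=\E_zF,\qquad F=\int_0^Te^{-I_t}\Theta_t\,dt,\qquad|F|\le C .
\]
Let $e=(e_\theta,e_p,0)$ be a unit vector. Let $P$ be the quintic polynomial with
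\[
P(0)=e_\theta,\qquad\dot P(0)=e_p,\qquad\ddot P(0)=-L^{-1}\nabla^2U(\theta_0)e_\theta,
\]
and with $P=\dot P=\ddot P=0$ at $T/2$. Extend it by zero after $T/2$. It and its
derivatives are $\lesssim1$. The path
$\bar\theta_t=\theta_t-\sqrt{2\eps\nu}\,\beta^\theta_t$ is $C^1$, with derivative
$O(1+|Z_t|)$. Define
\[
X_te=\Big(P,\ \dot P,\ \gamma^{-1}\big(\ddot P+L^{-1}\nabla^2U(\bar\theta_t)P\big)\Big).
\]
This is linear in $e$, equals $e$ at time $0$, vanishes for $t\ge T/2$, and
satisfies the stated bounds on $X$.

With $b$ and $\Sigma$ as in Lemma~\ref{lem:control}, define the adapted control
$k$ by $\Sigma\dot k=\dot Xe-Db(Z)Xe$. Its first two components are
\[
\sqrt{2\eps\nu}\,\dot k^\theta=\nu\nabla^2U(\theta_t)P,\qquad
\sqrt{2\eps\nu}\,\dot k^p=L^{-1}\big(\nabla^2U(\theta_t)-\nabla^2U(\bar\theta_t)\big)P+\nu L\dot P .
\]
Both right-hand sides are $\lesssim\sqrt\nu(1+|\beta_t|)$. The third component
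satisfies $|\dot k^r|\lesssim1+|Z_t|$. Hence
$\E_z\|k\|^2_{\mathcal H}\lesssim1+|z|^2$, uniformly in $\nu$.

By construction, $\partial_eZ_t+\partial_kZ_t=X_te$, where $\partial_e$
differentiates the initial point. Suppose first that the function $w$ in $\Theta$
is replaced by a $C^1_b$ function. The duality formula
$\E[\partial_kF]=\E[F\int\dot k\cdot d\beta]$ for adapted square-integrable
controls \cite[Section~1.3]{Nualart} gives
\begin{align*}
\partial_e\E_zF={}&\frac1\kappa\int_0^T\E_z\Big[\Theta_te^{-I_t}\int_0^tV(Z_s)\,\nabla\phi(Z_s)\cdot X_se\,ds\Big]dt\\
&+\E_z\int_0^{T/2}e^{-I_t}\,\nabla f(Z_t)\cdot X_te\,dt-\E_z\Big[F\int_0^T\dot k\cdot d\beta\Big].
\end{align*}
No derivative of $w$ appears, because $X_t=0$ for $t\ge T/2$. The identity
therefore extends to the bounded continuous function $w$ by bounded, locally
uniform approximation. The last two terms are $O(\ell^C(1+|z|))$, which proves
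\eqref{eq:gradient}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} F.~Aurzada and S.~Dereich. Universality of the asymptotics of the
one-sided exit problem for integrated processes. \textit{Ann. Inst. Henri
Poincar\'e Probab. Stat.} 49 (2013), 236--251.

\bibitem{AS} F.~Aurzada and T.~Simon. Persistence probabilities and exponents.
In \textit{L\'evy Matters V}, Springer, 2015. arXiv:1203.6554.

\bibitem{BFS} A.~Belloni, E.~X. Fang and S.~Shen. Anti-concentration inequalities
for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

\bibitem{BGG} B.~Bouchard, S.~Geiss and E.~Gobet. First time to exit of a
continuous It\^o process: general moment estimates and $L_1$-convergence rate for
discrete time approximations. \textit{Bernoulli} 23 (2017), 1631--1662.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and
anti-concentration bounds for maxima of Gaussian random vectors. \textit{Probab.
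Theory Related Fields} 162 (2015), 47--70.

\bibitem{DS} H.~E. Daniels and T.~H.~R. Skyrme. The maximum of a random walk
whose mean path has a maximum. \textit{Adv. Appl. Probab.} 17 (1985), 85--99.

\bibitem{Goldman} M.~Goldman. On the first passage of the integrated Wiener
process. \textit{Ann. Math. Statist.} 42 (1971), 2150--2155.

\bibitem{Groeneboom} P.~Groeneboom. Brownian motion with a parabolic drift and
Airy functions. \textit{Probab. Theory Related Fields} 81 (1989), 79--109.

\bibitem{GW} A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations:
Bismut formula, gradient estimate and Harnack inequality. \textit{J. Differential
Equations} 253 (2012), 20--40.

\bibitem{HLWZ} P.~He, X.~Li, Y.~Wang and L.~Zhu. Weak equilibrium measures and
capacity--hitting identities for the hypoelliptic third-order Langevin diffusion.
arXiv:2607.19752.

\bibitem{IW} Y.~Isozaki and S.~Watanabe. An asymptotic formula for the Kolmogorov
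diffusion and a refinement of Sinai's estimates for the integral of Brownian
motion. \textit{Proc. Japan Acad. Ser. A} 70 (1994), 271--276.

\bibitem{LRS} S.~Lee, M.~Ramil and I.~Seo. Eyring--Kramers law for the
underdamped Langevin process. arXiv:2503.12610.

\bibitem{Mou} W.~Mou, Y.-A. Ma, M.~J. Wainwright, P.~L. Bartlett and M.~I.
Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm.
\textit{J. Mach. Learn. Res.} 22(42) (2021), 1--41.

\bibitem{Nualart} D.~Nualart. \textit{The Malliavin Calculus and Related Topics},
2nd ed. Springer, 2006.

\bibitem{RR} M.~Ramil and M.~Rousset. Regular points and the boundary-value
problem for a hypoelliptic process in a general smooth domain. arXiv:2609.39409.

\bibitem{WZ} Y.~Wang and L.~Zhu. An Eyring--Kramers law for the hypoelliptic
third-order Langevin diffusion. arXiv:2607.20882.

\end{thebibliography}

\end{document}
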